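\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rad}{\mathrm{rad}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\large \bf Searching Mazes by Smell: \\
Generic Long-range Scalar Fields Give \\
Finite-state Robot Teams Logarithmic Memory}

\vspace*{0.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Wareham and Vardy found that visual and scalar-field sensing lead to nearly the same
complexity results for teams of finite-state robots, and asked whether this similarity
would last. We separate the two senses, with no complexity assumption, in an extension of
their model. Our robots are deterministic and synchronous, work in 3D grid mazes, may
share cells, and leave no perceivable marks. It follows from a theorem of Blum and Sakoda
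that no finite visual team can search all such mazes. We prove that one finite team can do
so, in polynomial time, if its members can switch two scents of unlimited range on and
off, sense their gradients, and tell which is stronger. The scents pass through walls and
decay linearly at axis-dependent rates. The rates must satisfy a Diophantine condition,
which almost all rates do. More generally, such teams can simulate any robot with
logarithmic memory. When their numerical constants are algebraic, they build exactly the
structures computable in logarithmic space. Search and simulation are also possible with
one isotropic scent and a generic static plane wave that does not depend on the maze.
\end{quote}

\section{Introduction}

\begin{quote}
``Go thrust him out at gates, and let him smell \\
His way to Dover.'' \\
--- William Shakespeare, {\em King Lear}, Act 3, Scene 7
\end{quote}

An eye reports a great deal about a small part of the world. A nose reports one number
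per scent, but that number may depend on things that are far away and out of sight.
Designers of simple robots often have to choose between the two, and it is natural to ask
whether the choice changes what a team of robots can do at all.

Wareham and Vardy \cite{WV22} approached this question through five verification and design
problems for teams of finite-state robots. They found much the same pattern of
tractability and intractability under visual and scalar-field sensing, and left open
whether further results would confirm or erode this likeness in computational power. They
also proposed studying more general fields, including fields with no discrete source.

Hardness results alone cannot settle the matter, since two senses may give equally hard
design problems and still support different tasks. A direct answer needs a task that one
kind of team performs and no team of the other kind does. Ideally, it also says exactly
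which tasks the first kind can perform.

We give such an answer for three-dimensional mazes. Our fields are unaffected by walls, so
following them does not lead a robot through the maze. They serve another purpose: they
allow the robots to use their own positions as memory.

\subsection{Previous Work}

One finite automaton cannot search all plane mazes \cite{Bud78}, but two cooperating
automata can \cite{BK78}. In three dimensions, no finite number of locally cooperating
automata is enough \cite{BS77,Hem87}. The same holds for planar cubic graphs \cite{Rol80},
and in general graphs it holds even under central control \cite{CR80}. Obstacles are the
source of the difficulty: in an empty grid, distances between robots serve as counters,
and three synchronous automata explore any dimension \cite{BPU20}. For the connections
between graph search, multihead automata and logarithmic space, see \cite{EH07}.

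Search becomes easy if the environment carries information about its own structure.
Examples are labels computed from the graph \cite{CF+08} and chemicals that diffuse along
the corridors \cite{Ada16}. Our fields carry no such information.

The work closest to ours is that of Disser, Hackfeld and Klimm \cite{DHK19}. They showed
that $\Theta(\log\log n)$ constant-memory agents are necessary and sufficient to explore
$n$-vertex graphs. Their algorithm uses a small memory and Reingold's theorem \cite{Rei08}
to explore a small region, encodes a larger memory by placing pebbles in that region, and
repeats. We take this bootstrapping idea from them. Each of their levels needs fresh
pebbles. Our main technical contribution is a way to make the {\em same} robots serve at
every level at once.

We borrow three other ideas. The first is a program that simulates itself at a larger
scale, as in \cite{Gac01,DRS12}. The second is the choice of landmarks from local
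aperiodicity, as in Krieger's marker lemma \cite{Kri82}, with colour reduction in the style
of \cite{CV86,Lin92}. The third is the mountain-climbing argument \cite{GPY89}.

\subsection{Summary of Results}

We study deterministic synchronous teams that may share cells and cannot leave perceivable
marks. A {\em two-scent team} can switch two unlimited-range scents on and off, sense their
gradients and compare them. The scents decay at axis-dependent rates. An {\em ambient team}
has one such scent, which may be isotropic, and can sense a static plane wave. The six
decay rates, or the wave vector, must be {\em generic} in a sense that holds for almost
every choice (Definition \ref{DefGen}). Under these assumptions we consider three problems.

\begin{enumerate}
\item {\bf Controller Simulation}: Can a finite-state team reproduce the behaviour of a
 robot whose memory is logarithmic in the size of the maze? For every such robot, there
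 are two-scent and ambient teams that do so with polynomial slowdown.
\item {\bf Maze Search}: Can one team visit every cell of every 3D maze? Two-scent and
 ambient teams can, and they reach a cell at path distance $\ell$ in time polynomial in
 $\ell$. No visual team can, even with unlimited line of sight.
\item {\bf Distributed Construction}: Which structures can a team build? Two-scent teams
 with algebraic constants build exactly those computable from the maze in logarithmic
 space. Visual teams cannot build all of these.
\end{enumerate}

\noindent
The negative results for visual teams are adaptations of \cite{BS77,Hem87}. To our
knowledge, the results for scalar-field teams are new.

\subsection{Organization of Paper}

Section \ref{SectForm} defines the model and says how it differs from that of \cite{WV22}.
Section \ref{SectRes} states the results and explains the mechanisms behind them. Section
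\ref{SectDisc} discusses their scope, and Section \ref{SectConc} lists open problems.
Complete proofs are in the appendix.

\section{Formalizing Sensing in Mazes}
\label{SectForm}

Throughout, $|x|$ is the maximum norm of a vector $x$, and logarithms are to base 2.

\begin{itemize}
\item {\bf Mazes}: A maze is a finite or infinite set $M \subseteq \Z^3$ of at least two
{\em free} cells that contains the origin and is connected under unit steps along the axes.
Its radius is $\rad(M) = \sup_{x \in M}|x|$. If $M$ has $n$ cells, then
$\rad(M) < n \le (2\,\rad(M)+1)^3$, so $\log(\rad(M)+2) = \Theta(\log n)$.

\item {\bf Robots and teams}: A team is a finite set of deterministic finite-state robots,
whose controllers may differ. The robots start at the origin, share a compass, act
synchronously, and may occupy the same cell. Each senses which of the six adjacent cells
are free. In one timestep it may move to one of them or place a block on its own cell.
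Blocks are output only: they do not obstruct robots and cannot be sensed.

\item {\bf Visual sensing}: A robot in a {\em visual team} sees every cell within a fixed
Manhattan distance $r$, even through walls. Regarding cells as closed unit cubes, it also
sees every cell that can be reached from the centre of its own by a line segment lying
within free cubes. For each cell seen, it learns the relative position, whether the cell
is free, and the identities and states of any robots there. Its next action and state may
be any function of its state and this view.

\item {\bf Scalar fields}: For a decay vector $d$ with three positive entries, let
\[ N_d(x) = d_1|x_1| + d_2|x_2| + d_3|x_3|. \]
A {\em scent} is a field-quantity with a source-value $s_s$ and a decay vector $d$. A robot
at $y$ that emits the scent contributes $s_s - N_d(x-y)$ to its value at every cell $x$,
free or not. Contributions are instantaneous, are added together, and are not cut off at
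zero. The state of a robot determines which scents it emits.

\item {\bf Scalar-field sensing}: As in \cite{WV22}, the predicate $fval$ compares a
field-quantity at the robot's cell with a constant, and $fgrd$ compares it with its value
in a given adjacent cell. We consider two kinds of team.
\begin{enumerate}
\item A {\em two-scent team} has scents $fq_1$ and $fq_2$ with a common source-value and
 decay vectors $d$ and $d'$. Besides $fval$ and $fgrd$, it has a predicate $fcmp$ that
 tells whether $fq_1 \le fq_2$ at the robot's cell.
\item An {\em ambient team} has one scent, with any decay vector, and only the predicates
 $fval$ and $fgrd$. Space also carries the static field
 $W(x) = \sin \pi(\langle\gamma,x\rangle + \psi)$, where $\gamma \in (0,1)^3$. The team
 must work for every phase $\psi$.
\end{enumerate}

\item {\bf Structures}: A construction task $X$ assigns a set $X(M) \subseteq M$ to each
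finite maze. A team {\em performs} $X$ if, in every finite maze $M$, it halts with blocks on
exactly the cells of $X(M)$. The task is {\em logspace} if a Turing machine can decide
whether $x \in X(M)$ in $O(\log(\rad(M)+2))$ work space, given $x$ and the 0/1 array of $M$
on the box $[-\rad(M),\rad(M)]^3$.
\end{itemize}

\begin{definition}
\label{DefGen}
A real vector $v$ is {\bf generic} if there is a $\kappa > 0$ such that
$|\langle v,\delta\rangle| \ge \kappa|\delta|^{-6}$ for all nonzero integer vectors $\delta$.
Decay vectors $d,d'$ are generic if $(d,d') \in \mathbb{R}^6$ is. A wave is generic if
$(\gamma,1) \in \mathbb{R}^4$ is.
\end{definition}

\noindent
Almost all decay vectors and almost all waves are generic (Lemma \ref{LemGen}). With
$\theta = 2^{1/6}$, explicit examples are
\[ d = (1,\theta,\theta^2), \qquad d' = (\theta^3,\theta^4,\theta^5), \qquad
   \gamma = (\theta^{-1},\theta^{-2},\theta^{-3}). \]

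This model differs from that of \cite{WV22} in several ways. Our environments are
three-dimensional and have walls, our robots can share cells and switch long-range scents
on and off, and they cannot read what they build. The last restriction isolates the effect
of the senses, because a robot with rewritable marks can do depth-first search under either
one. Two-scent teams also add $fcmp$ and axis-dependent decay, of which the point-fields of
\cite{WV22} are the case $d_1=d_2=d_3$. Ambient teams need neither addition. They use
instead a field without a discrete source, of the kind proposed there for future study.

\section{Results}
\label{SectRes}

We first describe an abstract way of storing memory in positions (Section \ref{SectMem}).
We then implement it with scalar fields (Section \ref{SectSim}) and apply it to search and
construction (Sections \ref{SectSearch} and \ref{SectCons}).

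\subsection{Storing Memory in Positions}
\label{SectMem}

\begin{definition}
Let $S \ge 2$ be a power of two. A {\bf lattice graph of scale $S$} is a finite or infinite
connected simple graph $\Gamma$ with vertices in $\Z^6$ in which $|u-v| \le S$ for every
edge $uv$. Its {\bf width} $\Lambda(\Gamma)$ is the supremum of $|u-v|$ over all pairs of
vertices. It is {\bf thin} if, for every $R \ge S$, each arithmetic progression of vertices
whose common difference $\delta$ satisfies $0 < |\delta| \le R$ has at most $R^7$ terms.
\end{definition}

A {\em head} sits on a vertex $v$ and has one operation, $try(\delta)$. This moves it to
$v+\delta$ if that vertex is adjacent to $v$, and reports whether it moved. Heads know
nothing of their coordinates or of each other.

A {\em $K$-head machine} is a deterministic Turing machine with one work tape that can
issue requests. It writes a request at the start of its tape and enters a special state,
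and a one-bit answer selects its next state. A request is either a $try$ for one of its $K$
heads or an {\em external} request from a fixed finite set. A {\em client} is such a
machine with no heads. All tapes use a four-letter alphabet, and we count space as two bits
for each tape cell used.

\begin{lemma}
\label{LemMem}
For every integer $a \ge 1$ there is a $K = O(a)$ with the following property. For every
client $A$ and every sufficiently large power of two $S_0$, there is a finite automaton with
$K$ heads that simulates $A$ on every thin lattice graph $\Gamma$ of scale $S_0$, for as
long as $A$ uses at most $a\log(\Lambda(\Gamma)+2)$ bits. That is, given the same answers,
it makes the same external requests, and it halts if $A$ does. If the first $t$ steps of $A$
use $\sigma$ bits, they are simulated in $t\,2^{O(\sigma)}$ steps.
\end{lemma}

The idea is as follows. A thin graph is never periodic for long, so nearby vertices can be
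told apart by their surroundings. A machine with $O(\log S)$ bits can therefore recognize a
sparse set of {\em anchors} and give each anchor $S$ private vertices. The position of a
head on one of these vertices specifies both an anchor and a digit between $0$ and $S-1$.

The anchors form a thin graph of scale $S^c$ for a constant $c$, and the $K$ digits hold
$K\log S$ bits. For a large enough constant $K$, these bits suffice to run the same machine,
with the same heads, on the graph of anchors. That copy can run another in turn. Each head
thus holds one digit at every scale, and only the lowest copy uses internal memory.

\subsection{Controller Simulation}
\label{SectSim}

A {\em logspace robot} is a single robot controlled by a client. Its external requests ask
whether an adjacent cell is free, move the robot, or place a block. For some integer $a$, it
uses at most $a\log(\rad(M)+2)$ bits in every maze $M$. In an infinite maze its memory is
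unrestricted.

A team {\em simulates} such a robot if three conditions hold in every maze. One member makes
the same sequence of moves and block placements. The team halts if the robot does. Finally,
the first $t$ steps, if they use $\sigma$ bits, take $t\,2^{O(\sigma)}$ timesteps. In a
finite maze the slowdown is thus polynomial in the number of cells.

\begin{description}
\item[{\bf Result A.SF.1}:] For all generic decay vectors, every logspace robot is
simulated by a two-scent team. The number of robots depends only on the constant $a$.
\end{description}

A maze need not be thin, so a robot cannot simply serve as a head. We use a pair of robots
instead. One robot of the team stays at the origin and compares the scents of a pair at
cells $x$ and $y$. The pair is kept where the two scents nearly balance, so that
$N_d(x) - N_{d'}(y)$ stays bounded. For generic rates, repeating any fixed displacement soon
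destroys the balance, which makes the graph of balanced positions thin. The pair can
nonetheless travel far, as two climbers can ascend different slopes while keeping to the
same altitude.

With a wave, one robot per head is enough. The signed number of half-periods that the robot
has crossed acts as a fourth coordinate, and the maze lifted in this way is thin.

\begin{description}
\item[{\bf Result A.SF.2}:] For every generic wave, every logspace robot is simulated by an
ambient team. The number of robots depends only on the constant $a$.
\end{description}

Result A.SF.1 does not depend on arbitrarily fine comparisons. Suppose that $fq_1$ is
emitted only from $x$ and $fq_2$ only from $y$. Call the comparison at the origin
{\em $\eta$-accurate} if its answer is a fixed function of $(x,y)$ that is correct whenever
$|N_d(x)-N_{d'}(y)| > \eta$. The function may depend on the maze.

\begin{description}
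\item[{\bf Result A.SF.3}:] For each $\eta \ge 0$, the team in Result A.SF.1 can be chosen,
with the same number of robots, to work with every $\eta$-accurate comparison. Gradient
sensing is still assumed to be exact.
\end{description}

\subsection{Maze Search}
\label{SectSearch}

The classical traps defeat automata that communicate only when they meet. Stretching and
bending their corridors makes them defeat sight as well.

\begin{description}
\item[{\bf Result B.V.1} (Adapted from \protect{\cite{BS77,Hem87}}):] For every visual team,
there is a finite maze with a free cell that no member of the team ever sees.
\end{description}

\noindent
A logspace robot, on the other hand, can search every maze by Reingold's theorem. Our
simulations transfer this ability to finite-state teams.

\begin{description}
\item[{\bf Result B.SF.1}:] There is an absolute constant $k$ such that, for all generic
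decay vectors, some two-scent team of at most $k$ robots visits every cell of every finite
or infinite maze. It reaches a cell at path distance $\ell$ from the origin in time
polynomial in $\ell$, and it halts in polynomial time in finite mazes. The same holds for
ambient teams and every generic wave.
\end{description}

\subsection{Distributed Construction}
\label{SectCons}

A team cannot place a block on a cell that it never reaches, which gives the following.

\begin{description}
\item[{\bf Result C.V.1}:] No visual team performs the logspace task $X(M) = M$.
\end{description}

\noindent
A logspace robot can read any bit of the description of a finite maze by touring it. This
gives a general construction result, and for algebraic constants the result is exact.

\begin{description}
\item[{\bf Result C.SF.1}:] For all generic decay vectors, every logspace task is performed
in polynomial time by a two-scent team. The same holds for ambient teams and every generic
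wave.
\item[{\bf Result C.SF.2}:] Fix an algebraic source-value and generic decay vectors with
algebraic entries. A task is performed by a two-scent team with algebraic thresholds if and
only if it is logspace.
\end{description}

\section{Discussion}
\label{SectDisc}

\subsection{Implications for the Comparison of Senses}

In our model, adding robots, states or sensory radius never lets a visual team match a
suitable scalar-field team. The separation holds although the fields are unaffected by the
maze and each robot reads only finitely many bits at a time.

Two of our assumptions cannot be dropped. The third dimension is needed for Result B.V.1,
since two automata can search every finite plane maze \cite{BK78}. Long range is needed for
the two-scent results, since a two-scent team whose fields vanish beyond a fixed distance
is a special case of a visual team. Our proofs also use genericity, and we make no claim
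about fields that lack it.

Linear decay, by contrast, is inessential. Our controllers apply only $fgrd$ and $fcmp$ to
scents, with at most one emitter of each scent at a time. They therefore behave identically
if $s_s - N$ is replaced in both scents by the same strictly decreasing function of $N$, such
as $e^{-N}$. They also work with fields cut off at zero, provided that the fields remain
positive on all free cells and their neighbours.

\subsection{Implications of Results for Real-World Robotics}

These teams are not practical. Their size and running time inherit the constants in
Reingold's theorem, and real scents are neither instantaneous nor unlimited in range.

The demands on precision are milder than the Diophantine condition suggests. By Result
A.SF.3, the comparison may have bounded errors, provided that they are repeatable. In
particular, in a maze of radius $R$ it is enough that each actual decay rate be within
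$\eta/(6R)$ of its nominal generic value. Rates accurate to $\log R + O(1)$ bits thus
suffice.

\section{Conclusions and Future Work}
\label{SectConc}

Generic long-range scalar fields give a finite-state team the use of logarithmic memory in
every 3D maze. As a result, such teams can carry out search and construction tasks that are
impossible for visual teams when neither kind can read marks.

Several questions remain. Can two isotropic scents do the same without an ambient field?
What is the least number of robots that can search all mazes? Can the results survive
errors that change from one reading to the next? Finally, it would be useful to extend the
construction to robots that cannot share a cell.

\begin{thebibliography}{99}
\small
\bibitem{Ada16} A. Adamatzky. Physical maze solvers. All twelve prototypes implement 1961
Lee algorithm. arXiv:1601.04672, 2016.
\bibitem{BK78} M. Blum and D. Kozen. On the power of the compass. {\em Proc. 19th FOCS},
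132--142, 1978.
\bibitem{BS77} M. Blum and W. J. Sakoda. On the capability of finite automata in 2 and 3
dimensional space. {\em Proc. 18th FOCS}, 147--161, 1977.
\bibitem{BPU20} S. Brandt, J. Portmann, and J. Uitto. Tight bounds for deterministic
high-dimensional grid exploration. arXiv:2005.12623, 2020.
\bibitem{Bud78} L. Budach. Automata and labyrinths. {\em Math. Nachr.} 86:195--282, 1978.
\bibitem{CF+08} R. Cohen, P. Fraigniaud, D. Ilcinkas, A. Korman, and D. Peleg. Label-guided
graph exploration by a finite automaton. {\em ACM Trans. Algorithms} 4(4):42, 2008.
\bibitem{CV86} R. Cole and U. Vishkin. Deterministic coin tossing with applications to
optimal parallel list ranking. {\em Information and Control} 70:32--53, 1986.
\bibitem{CR80} S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on
restricted machines. {\em SIAM J. Comput.} 9:636--652, 1980.
\bibitem{DHK19} Y. Disser, J. Hackfeld, and M. Klimm. Tight bounds for undirected graph
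exploration with pebbles and multiple agents. {\em J. ACM} 66(6):40, 2019.
\bibitem{DRS12} B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their
applications. {\em J. Comput. Syst. Sci.} 78:731--764, 2012.
\bibitem{EH07} J. Engelfriet and H. J. Hoogeboom. Automata with nested pebbles capture
first-order logic with transitive closure. {\em Log. Methods Comput. Sci.} 3(2), 2007.
\bibitem{Gac01} P. G\'acs. Reliable cellular automata with self-organization.
{\em J. Stat. Phys.} 103:45--267, 2001.
\bibitem{GPY89} J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and
the ring-width of a polygon. {\em Amer. Math. Monthly} 96:494--510, 1989.
\bibitem{Hem87} A. Hemmerling. Normed two-plane traps for finite systems of cooperating
compass automata. {\em J. Inf. Process. Cybern. EIK} 23:453--470, 1987.
\bibitem{Kou02} M. Kouck\'y. Universal traversal sequences with backtracking.
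{\em J. Comput. Syst. Sci.} 65:717--726, 2002.
\bibitem{Kri82} W. Krieger. On the subsystems of topological Markov chains.
{\em Ergodic Theory Dynam. Systems} 2:195--202, 1982.
\bibitem{Lin92} N. Linial. Locality in distributed graph algorithms. {\em SIAM J. Comput.}
21:193--201, 1992.
\bibitem{Rei08} O. Reingold. Undirected connectivity in log-space. {\em J. ACM} 55(4):17,
2008.
\bibitem{Rol80} H.-A. Rollik. Automaten in planaren Graphen. {\em Acta Informatica}
13:287--298, 1980.
\bibitem{WV22} T. Wareham and A. Vardy. Environmental sensing options for robot teams: A
computational complexity perspective. arXiv:2205.05034, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Results}

We use two published theorems.

\begin{description}
\item[{\bf Exploration sequences}] (\cite[Section 5]{Rei08}; the notion is from
\cite{Kou02}): Given $n$ and $D$, one can generate in $O(\log nD)$ space and polynomial time
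a sequence of integers with the following property. Take any connected $D$-regular graph on
$n$ vertices, with loops allowed and with the ports at each vertex numbered modulo $D$. Start
at any port, and repeatedly leave the current vertex by the port obtained by adding the next
integer to the port of entry. This walk visits every vertex.

\item[{\bf Three-dimensional traps}] \cite{BS77,Hem87}: Consider finitely many deterministic
synchronous finite automata that start together on a subgraph of the cubic lattice. Each
senses the compass directions of the edges at its vertex and the states of the automata
there. For every such system, there are a finite connected subgraph and a starting vertex
such that some vertex is never visited.
\end{description}

\subsection{Proofs for Storing Memory in Positions}

For a vertex $v$ of a lattice graph, let $B_\rho(v)$ be the component of $v$ in the subgraph
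induced by $\{u : |u-v| \le \rho\}$. If $u \in B_\rho(v)$ and $u' \in B_{\rho'}(u)$, then
$u' \in B_{\rho+\rho'}(v)$. We call $u-v$ the {\em offset} of $u$ from $v$.

\begin{lemma}
\label{LemTour}
Let $\Gamma$ be a lattice graph of scale $S$, not necessarily thin, and let $\rho \ge S$.
Suppose that a head is in $B_\rho(v)$ at a known offset from $v$. A machine given $S$ and
$\rho$ can move the head through all of $B_\rho(v)$, always knowing its offset, using
$O(\log\rho)$ bits and $\rho^{O(1)}$ steps.
\end{lemma}

\begin{proof}
Give each $u \in B_\rho(v)$ one port for every $\delta$ with $0<|\delta|\le S$. This port
leads to port $-\delta$ of $u+\delta$ if the two vertices are adjacent in $B_\rho(v)$, and is
a loop otherwise. The resulting graph is regular and has at most $(2\rho+1)^6$ vertices. To
follow a port, the machine checks that the new offset has norm at most $\rho$ and, if so,
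calls $try(\delta)$. It follows the exploration sequences for all $n \le (2\rho+1)^6$ in
turn.
\end{proof}

In particular, the machine can decide whether a given offset belongs to a vertex of
$B_\rho(v)$. By touring again and stopping early, it can go to that vertex or return to $v$.

Call a one-head routine {\em cheap} if, given $S$, it uses $O(\log S)$ bits and $S^{O(1)}$
steps, with absolute implied constants. A cheap routine started at $v$ stays in $B_\rho(v)$
for some $\rho = S^{O(1)}$. It can therefore track its offset and return to $v$ by Lemma
\ref{LemTour}. We make such returns without comment. Loops with $S^{O(1)}$ iterations and a
constant depth of nested calls preserve cheapness.

\begin{lemma}
\label{LemCoarse}
There is an absolute integer $c \ge 2$ with the following property. Let $\Gamma$ be a thin
lattice graph of scale $S$ whose vertex set $V$ has at least $S$ elements. Then there are
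\begin{itemize}
\item a thin lattice graph $\Gamma'$ of scale $S^c$ with vertex set $V' \subseteq V$;
\item a map $\alpha : V \to V'$ with $|\alpha(v)-v| \le S^c$; and
\item pairwise distinct vertices $w[i] \in V$, for $w \in V'$ and $0 \le i < S$,
\end{itemize}
such that fixed cheap routines do the following in $\Gamma$:
\begin{enumerate}
\item[(a)] move from any $v$ to $\alpha(v)[0]$;
\item[(b)] at $w[i]$, determine $i$;
\item[(c)] given $i'$, move from $w[i]$ to $w[i']$;
\item[(d)] at $w[i]$, given $\delta$ with $0<|\delta| \le S^c$, decide whether $w+\delta$ is
 adjacent to $w$ in $\Gamma'$ and, if so, move to $(w+\delta)[i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define the objects and then give the routines.

{\em Patches.} Let $h = S^2$, and call $P(v) = B_h(v)$ the patch of $v$. Some connected set
of $S$ vertices contains $v$, and any such set lies in $P(v)$. Hence every patch has at least
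$S$ vertices. Call distinct vertices $u$ and $v$ {\em rivals} if their patches intersect. This
relation is symmetric. If $u$ is a rival of $v$, then $u \in B_{3h}(v)$, and $u-v$ lies in
\[ \Delta = \{\delta \in \Z^6 : 0 < |\delta| \le 2h\}. \]
Let $m = S^{O(1)}$ be the size of $\Delta$.

{\em Names.} For $\delta \in \Delta$, let $\ell_\delta(v)$ be the largest $t \ge 0$ such that
every two consecutive terms of $v, v+\delta, \ldots, v+t\delta$ are rivals. Thinness gives
$\ell_\delta(v) < (2h)^7$. Let $\nu(v) < 2^m$ be the integer whose binary digits are the
parities of the numbers $\ell_\delta(v)$, in lexicographic order of $\delta$. If $v+\delta$
is a rival of $v$, then
\[ \ell_\delta(v) = \ell_\delta(v+\delta)+1. \]
Rivals therefore have different names.

{\em Colours.} Let $p(v)$ be the least prime that divides $\nu(v)-\nu(u)$ for no rival $u$ of
$v$. The product of these at most $m$ differences is nonzero and has absolute value less than
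$2^{m^2}$. It thus has fewer than $m^2$ prime factors. Hence $p(v)$ is among the first $m^2$
primes, and $p(v) = S^{O(1)}$. Give $v$ the colour
\[ (\,p(v),\ \nu(v) \bmod p(v)\,), \]
and order colours lexicographically. The number of colours is at most some $Q = S^{O(1)}$.
Rivals have different colours, since if their primes agree, their residues differ.

{\em Anchors.} Call $w$ an anchor if none of its rivals has a smaller colour, and let $V'$ be
the set of anchors. No two anchors are rivals, so their patches are disjoint. Let
$w[0],\ldots,w[S-1]$ be the first $S$ vertices of $P(w)$ in lexicographic order.

From a vertex that is not an anchor, pass to a rival of smaller colour, choosing the one with
the lexicographically least offset. Starting from $v$, fewer than $Q$ such steps lead to an
anchor, which we call $\alpha(v)$. Then $\alpha$ fixes every anchor, and
$v \in B_{3hQ}(\alpha(v))$ because rivalry is symmetric.

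Join $\alpha(u)$ to $\alpha(u')$ in $\Gamma'$ whenever $uu'$ is an edge of $\Gamma$ and
$\alpha(u) \ne \alpha(u')$. As $\alpha$ is onto, $\Gamma'$ is connected. Its edges have length
at most $6hQ+S$, which is at most $S^c$ for a suitable absolute $c$. It is thin because
$V' \subseteq V$.

{\em Routines.} Each of the following is cheap, by Lemma \ref{LemTour} and the items before
it. The head starts at $v$, and all vertices are represented by offsets.
\begin{enumerate}
\item Decide whether $v+\delta$ is a rival and, if so, move there. Check that it lies in
 $B_{3h}(v)$, and then test each offset of norm at most $h$ for membership in both patches.
\item Compute $\ell_\delta(v)$ by repeating (1) with a counter.
\item Compute $\nu(v) \bmod p$ for a given $p = S^{O(1)}$, using Horner's rule and (2). The
 name itself is never stored.
\item Compute the colour of $v$. Try the primes in order, applying (3) at $v$ and at each
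 rival.
\item Decide whether $v$ is an anchor, and move to $\alpha(v)$, by following the definitions.
\item Given that $v$ is in the patch of an anchor $w$, find $w$. It is either $v$ or a rival
 of $v$, and it is the only anchor whose patch contains $v$.
\item At an anchor $w$, convert between $i$ and the offset of $w[i]$ by listing $P(w)$ in
 lexicographic order.
\end{enumerate}
Items (5)--(7) give (a)--(c). For (d), store $i$ and go to $w$. For every
$u \in B_{3hQ}(w)$ and every neighbour $u'$ of $u$, use (5) to find the offsets of
$\alpha(u)$ and $\alpha(u')$ from $w$. The required edge exists if and only if these offsets
are $0$ and $\delta$ for some pair. In that case, move to $\alpha(u')$ and apply (7).
Otherwise, return to $w[i]$.
\end{proof}

\noindent
{\bf Proof of Lemma \ref{LemMem}:}
We define one fixed machine $U$. Its tape initially holds a tuple $(T,A,a,K,s,z)$. Here $T$
is the program of a $K$-head machine, $A$ is the program of a client, and $z$ is a
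configuration of $A$ that uses at most $3as$ bits. The $K$ heads of $U$ lie on a thin lattice
graph of scale $S = 2^s$. Head numbers are written in binary, so the program of $U$ does not
depend on $K$.

\begin{description}
\item[Phase 1.] Simulate $A$ from $z$, updating $z$ on the tape and passing on all external
requests. Halt if $A$ halts. Enter Phase 2 as soon as $A$ uses more than $3as$ bits.

\item[Phase 2.] Apply routine (a) of Lemma \ref{LemCoarse} to each head. From now on, a head
at $w[i]$ represents a head at $w$ in $\Gamma'$ together with the $s$ bits of $i$. The $K$
digits form an array of $Ks$ bits, initially all zero, which is read and written by routines
(b) and (c). Treat the array as a tape, with $00$ as the blank. Write $(T,A,a,K,cs,z)$ on it
and simulate $T$. Keep the state and tape position of $T$ on the tape of $U$. Carry out the
$try$ requests of $T$ by routine (d), and pass on its external requests. Halt if $T$ halts,
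leaves the array, or issues a request that is malformed or has $|\delta| > S^c$.
\end{description}

\noindent
Routines (b) and (c) preserve anchors, and routine (d) preserves digits. Hence, if the graph
has at least $S$ vertices, Phase 2 faithfully simulates $T$ on $\Gamma'$ for as long as $T$
stays within these limits.

{\em Choice of $K$.} Suppose that $s \ge 2$, and that $s$ is at least the total length of the
descriptions of $T$, $A$, $a$ and $K$. Storing and updating $z$ takes $O(as)$ bits. The
descriptions, the state of $T$, an array position, one request, and the work space of a cheap
routine each take $O(s)$ bits. Provided that it enters Phase 2 only on a graph with at least
$S$ vertices, $U$ therefore uses at most $\mu a s$ bits, for an absolute integer $\mu$. This
bound does not depend on what $T$ does. Set
\[ K = \mu a c \qquad\text{and}\qquad T = U. \]
Only now choose $S_0 = 2^{s_0}$, with $s_0$ large enough to meet the supposition above. The
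required finite automaton is $U$ started on $(U,A,a,K,s_0,z_0)$, where $z_0$ is the initial
configuration of $A$. Its states are the configurations of $U$ that use at most $\mu a s_0$
bits.

{\em Correctness.} Let $s_j = c^j s_0$ and $S_j = 2^{s_j}$. Let $\Gamma_0 = \Gamma$, and let
$\Gamma_{j+1} = \Gamma_j'$ whenever $\Gamma_j$ has at least $S_j$ vertices. Write $U_j$ for
the copy of $U$ that runs on $\Gamma_j$ with parameter $s_j$.

Suppose that $\Gamma_j$ has fewer than $S_j$ vertices. Then its width is at most $S_j^2$.
Every vertex of $\Gamma$ is within distance $S_1+\cdots+S_j \le 2S_j$ of a vertex of
$\Gamma_j$. Since $S_j \ge 4$,
\[ \Lambda(\Gamma)+2 \le S_j^2+4S_j+2 \le S_j^3. \]
So $A$ uses at most $3as_j$ bits, and $U_j$ never enters Phase 2.

Consequently, Lemma \ref{LemCoarse} applies whenever a copy $U_j$ enters Phase 2. The
configuration it hands on uses at most $3as_j+2 \le 3as_{j+1}$ bits, as required. The copy
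$U_{j+1}$ makes only $try$ requests with $|\delta| \le S_{j+1}$, and uses at most
\[ \mu a s_{j+1} = K s_j \]
bits, so it fits in the array of $U_j$. Any finite part of the run of $A$ involves finitely
many copies $U_0,\ldots,U_J$. By downward induction on $j$, each $U_j$ reproduces that part of
the run from the configuration it was given.

{\em Time.} There is an absolute $b$ such that $U_j$ spends at most $S_j^b$ steps on one step
of $A$ in Phase 1, on starting Phase 2, or on one step of $U_{j+1}$. Here we use
$a, K \le S_0$. A step of $U_j$ thus costs at most $(S_0\cdots S_{j-1})^b \le S_j^b$ steps of
$U_0$. The first $t$ steps of $A$ cost at most $(t+J)S_J^{2b}$ steps, where $U_J$ is the last
copy started. If $J \ge 1$, then $\sigma > s_{J-1}$. Hence
$J \le S_J \le \max(S_0, 2^{c\sigma})$, and the total is $t\,2^{O(\sigma)}$.
\hfill$\blacksquare$

\subsection{Proofs for Controller Simulation}

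\begin{lemma}
\label{LemGen}
Almost all decay vectors and almost all waves are generic, as are the examples in Section
\ref{SectForm}.
\end{lemma}

\begin{proof}
In a fixed bounded box in $\mathbb{R}^6$, the vectors $v$ with
$|\langle v,\delta\rangle| < \kappa|\delta|^{-6}$ have measure $O(\kappa|\delta|^{-7})$. The sum
over all nonzero $\delta \in \Z^6$ is $O(\kappa)$, which tends to zero with $\kappa$. For waves
and $\kappa<1$, each nonzero $\delta \in \Z^4$ excludes a set of $\gamma$ of measure
$O(\kappa|\delta|^{-6})$, and the sum is again $O(\kappa)$.

For $v = (1,\theta,\ldots,\theta^5)$, the number $\langle v,\delta\rangle$ is a nonzero
algebraic integer of $\mathbb{Q}(\theta)$. Its norm has absolute value at least 1, and its other
five conjugates have modulus at most $12|\delta|$. Hence
$|\langle v,\delta\rangle| \ge (12|\delta|)^{-5}$. The example of a wave reduces to this case on
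multiplying $(\gamma,1)$ by $\theta^3$.
\end{proof}

\begin{lemma}
\label{LemCentral}
A two-scent or ambient team can simulate, with constant slowdown, a central finite-state
controller that reads the sensors of all its robots and directs their actions and emissions.
\end{lemma}

\begin{proof}
Every robot keeps a copy of the central state. To simulate a step, the robots first emit as
that state prescribes and record their finitely many sensor bits. A fixed schedule then
allots one timestep to each recorded bit. In that timestep, the owner of the bit emits the
first scent if the bit is 1, and no other robot emits. With no emitter, the scent is zero
everywhere. With one emitter, its values in any two adjacent cells differ. Every robot
therefore learns the bit from $fgrd$. At the end of the schedule, all robots compute the
central transition and carry out their own parts of it.
\end{proof}

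\begin{lemma}
\label{LemPair}
Fix generic $d,d'$ and $\eta \ge 0$, and let $S_0$ be a sufficiently large power of two. For
every maze $M$ and every $\eta$-accurate comparison, there is a thin lattice graph $\Gamma$ of
scale $S_0$ with $\Lambda(\Gamma) \ge \rad(M)$. Two centrally controlled robots, helped by a
robot stationed at the origin, implement a head on $\Gamma$ by a fixed procedure that takes
constant time per operation.
\end{lemma}

\begin{proof}
Let $F(x,y) = N_d(x) - N_{d'}(y)$. When $fq_1$ is emitted only from $x$ and $fq_2$ only from
$y$, an exact $fcmp$ at the origin is true if and only if $F(x,y) \ge 0$.

Give each pair $(x,y) \in M \times M$ a sign. It is positive if $y=0$, and negative if
$x = 0 \ne y$. Otherwise it is positive exactly when the comparison returns true. Then
$F \ge -\eta$ on positive pairs and $F \le \eta$ on negative pairs. The team can find the sign
of the pair occupied by two robots. Indeed, a robot is at the origin if and only if, when the
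stationed robot alone emits, the scent is lower in all six adjacent cells.

Call distinct pairs $(x,y)$ and $(x',y')$ {\em neighbours} if $x'$ is equal or adjacent to $x$
and $y'$ is equal or adjacent to $y$. Call a pair {\em balanced} if it has a neighbour of the
opposite sign. The pair $(0,0)$ is balanced, since $M$ has a cell adjacent to the origin. Let
$\Gamma$ be the component of $(0,0)$ in the neighbour graph on balanced pairs. Its vertices lie
in $\Z^6$ and its edges have length 1.

To carry out $try(\delta)$, report failure unless $\delta$ leads to a neighbour. Otherwise,
move the two robots there and test for balance by visiting the at most 48 neighbours of the new
pair. If the new pair is not balanced, undo the move and report failure.

{\em Thinness.} Let $d_{\max}$ be the largest entry of $(d,d')$. Between neighbours, $F$ changes
by at most $2d_{\max}$. So $|F| \le \beta$ on $\Gamma$, where $\beta = \eta+2d_{\max}$.

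Take an arithmetic progression of vertices with difference $\delta$, where
$0<|\delta|\le R$. Each of the six coordinates switches between negative and nonnegative at most
once. The progression therefore splits into at most seven runs in which no coordinate switches.
Within a run, $F$ changes at each term by the same amount $\langle (d,d'),\delta'\rangle$, where
$\delta'$ is $\delta$ with some signs changed. This amount has absolute value at least
$\kappa R^{-6}$. The progression thus has at most $7(1+2\beta R^6/\kappa)$ terms. This is at most
$R^7$ for all $R \ge S_0$, once $S_0$ is large in terms of $\beta$ and $\kappa$.

{\em Width.} Let $0 = x_0, x_1, \ldots, x_\ell$ be a simple path in $M$, with $\ell \ge 1$. Give
each point $(i,j)$ of $\{0,\ldots,\ell\}^2$ the sign of $(x_i,x_j)$, and divide each unit square
into two triangles. Call an edge of this triangulation {\em mixed} if its ends have opposite
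signs. Every triangle has either no mixed edge or exactly two. All points $(i,0)$ are positive
and all points $(0,j)$ with $j \ge 1$ are negative. So the only mixed edge on these two sides of
the square joins $(0,0)$ to $(0,1)$.

Enter the square through that edge, and leave each triangle through its other mixed edge. No
triangle is repeated, so the walk ends at another mixed boundary edge. That edge lies on the
side $i=\ell$ or the side $j=\ell$. The ends of each edge crossed correspond to neighbouring
balanced pairs, and consecutive edges share an end. Hence $\Gamma$ contains a pair with $x_\ell$
as one of its cells, and $\Lambda(\Gamma) \ge |x_\ell|$. As $x_\ell$ can be any cell other than
the origin, $\Lambda(\Gamma) \ge \rad(M)$.
\end{proof}

\noindent
{\bf Proof of Results A.SF.1 and A.SF.3:}
Let the logspace robot have client $A$ and constant $a$. Take $K$ from Lemma \ref{LemMem}, and
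take $S_0$ large enough for Lemmas \ref{LemMem} and \ref{LemPair}. Neither choice depends on the
maze. Use $2K+2$ robots: a pair for each head, one robot stationed at the origin, and one worker
that carries out external requests. Heads are operated one at a time while the other pairs are
silent. Since $\Lambda(\Gamma) \ge \rad(M)$, the client always meets the space condition of Lemma
\ref{LemMem}. The automaton of that lemma is thus a central controller that simulates the
logspace robot. Lemma \ref{LemCentral} turns it into a team.
\hfill$\blacksquare$

\medskip
\noindent
{\bf Proof of Result A.SF.2:}
Put $\tau(x) = \langle\gamma,x\rangle+\psi$. For integers $i$, let $\iota(x) = 2i$ if
$\tau(x) \in [2i,2i+1]$, and let $\iota(x) = 2i+1$ if $\tau(x) \in (2i+1,2i+2)$. Then
$0 \le \tau(x)-\iota(x) \le 1$, and $W(x) \ge 0$ if and only if $\iota(x)$ is even. Let $\Gamma$
have the vertices $(x,\iota(x),0,0)$ for $x \in M$, with the adjacencies of $M$. Clearly
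$\Lambda(\Gamma) \ge \rad(M)$.

A step in the positive direction of an axis increases $\tau$ by less than 1, so it increases
$\iota$ by 0 or 1. The increase is 1 exactly when the truth value of $W \ge 0$ changes. Steps in
negative directions are symmetric. One robot can therefore carry out $try(\delta)$: it takes
the step named by the first three coordinates, if that is a legal step, and undoes it if the
remaining coordinates of $\delta$ are wrong.

The difference of a progression of two or more vertices has the form
$(\delta_1,\delta_2,0,0)$, with $\delta_1 \in \Z^3$ and $\delta_2 \in \Z$. At each term,
$\tau-\iota$ changes by $\langle\gamma,\delta_1\rangle-\delta_2$. If the difference is nonzero
and has norm at most $R$, this change has absolute value at least $\kappa R^{-6}$. The
progression then has at most $1+R^6/\kappa$ terms. Hence $\Gamma$ is thin at every sufficiently
large scale, independently of $M$ and $\psi$. The previous proof now applies with $K+1$ robots.
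\hfill$\blacksquare$

\subsection{Proofs for Maze Search}

\noindent
{\bf Proof of Result B.V.1:}
Let the team have sensory radius $r$, and put $L = 3r+12$. From a finite connected subgraph $H$
of the cubic lattice, with starting vertex $0$, we build a maze. Each vertex $v$ becomes the
{\em junction} cell $Lv$. Each edge from $v$ to $v+e_i$ becomes a {\em corridor} between the two
junctions, made of the five straight pieces
\[ \tfrac{L}{3}e_i,\quad 2e_{i+1},\quad \tfrac{L}{3}e_i,\quad -2e_{i+1},\quad \tfrac{L}{3}e_i, \]
with indices taken modulo 3.

Distinct corridors touch only in the cube of a common junction. Corridors with no common junction
are at distance at least $L-4>r$. No segment lying within free cubes meets both junction cubes of
a corridor, because the middle cross-section of their convex hull meets no free cube. Hence every
free cell that a robot sees lies in a corridor that shares a junction with its own. In
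particular, only finitely many views occur over all $H$.

We simulate the team by automata on $H$. Each automaton stands at the vertex of the last junction
visited by its robot, and stores that robot's identity, state and offset. To simulate one
timestep, the automata take turns, on a fixed schedule, to walk all paths of length at most 2 from
their vertices while the others wait. Each thereby learns all the corridors and robots that its own
robot could see. All then update their stored data and, where necessary, move along one edge.

These automata are finite and do not depend on $H$. Whenever a robot sees a junction, an automaton
visits the corresponding vertex. Take $H$ to be a trap for the automata. The junction of an
unvisited vertex is then never seen.
\hfill$\blacksquare$

\medskip
\noindent
{\bf Proof of Result B.SF.1:}
After padding its coordinates with zeros, a maze is a lattice graph of scale 2, and a robot is a
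head on it. For $\rho = 2,4,8,\ldots$, let a robot tour $B_\rho(0)$ by Lemma \ref{LemTour}. It
halts after a tour in which no visited cell has a free neighbour of norm greater than $\rho$. This
happens exactly when $B_\rho(0) = M$.

In a finite maze, $\rho$ never exceeds $2\,\rad(M)$. So this is a logspace robot with an absolute
constant $a$, and it halts in polynomial time. A cell at path distance $\ell \ge 1$ is visited by
the end of the first tour with $\rho \ge \ell$. Up to that point, the robot uses $O(\log(\ell+2))$
bits and time polynomial in $\ell$. Now apply Results A.SF.1 and A.SF.2.
\hfill$\blacksquare$

\subsection{Proofs for Distributed Construction}

\noindent
{\bf Proof of Result C.V.1:}
The unseen cell of Result B.V.1 never receives a block.
\hfill$\blacksquare$

\medskip
\noindent
{\bf Proof of Result C.SF.1:}
A logspace robot first searches the maze as above and records the largest norm of a visited cell,
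which is $\rad(M)$. It can then read any bit of the array of $M$ by one tour. For each cell $x$ of
the box $[-\rad(M),\rad(M)]^3$, it runs the machine that decides whether $x \in X(M)$, supplying
input bits in this way. If the machine accepts, the robot goes to $x$ and places a block. This
takes logarithmic space and polynomial time. Now apply Results A.SF.1 and A.SF.2.
\hfill$\blacksquare$

\medskip
\noindent
{\bf Proof of Result C.SF.2:}
The two-scent teams of Result C.SF.1 use no thresholds, which proves one direction.

Conversely, let a team with algebraic constants perform $X$, and put $R = \rad(M)+2$. The states
and positions of its robots take $O(\log R)$ bits. Each field predicate is determined by the sign
of an integer combination $\xi$ of finitely many fixed real algebraic numbers, with coefficients of
size $O(R)$.

Write $\xi$ in a fixed basis of the number field that these numbers generate. This decides whether
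$\xi = 0$. If $\xi \ne 0$, a fixed integer multiple of it is a nonzero algebraic integer whose
conjugates are all $O(R)$. Taking norms gives $|\xi| \ge R^{-O(1)}$. Its sign is therefore
determined by $O(\log R)$ bits of each basis element. These bits can be found in $O(\log R)$ space
by bisection, using fixed minimal polynomials and isolating intervals.

A logspace machine can thus simulate the team until it halts, and record whether a block is placed
on the given cell.
\hfill$\blacksquare$

\end{document}
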